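# Softmax Transformers Can Realize Lloyd's Algorithm Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are known to execute Lloyd's algorithm for $k$-means exactly, but the known constructions use hard attention, the zero-temperature limit of softmax. We show that this limit is unnecessary. Nine layers of ordinary dot-product softmax attention and ReLU feed-forward networks, of width $O(d+\log k)$, perform a Lloyd iteration with zero error. The construction covers all bounded real inputs with a prescribed margin, including all bounded integer inputs, and it handles ties and empty clusters. We prove that its width is optimal up to a constant factor at constant depth and linear sequence length. A variant has embedding size $d+O(1)$. Another variant, with rectified quadratic activations and one normalization step, is exact on every real input, using one set of weights for all numbers of points. The main tool is a circuit of two attention layers in which the leakage of softmax cancels identically.

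## 1 Introduction

Lloyd's algorithm (Lloyd, 1982) clusters $n$ points in $\mathbb R^d$ around $k$ centers by alternating two operations. Each point selects its nearest center, and each center averages the points that selected it. Attention also selects and averages, so the algorithm is a natural test of what transformers can compute exactly.

Clarkson et al. (2025, Theorem 2.1) proved that a transformer layer of embedding size $d+k$ performs one Lloyd iteration. Park et al. (2026) reduced the size to $d+\lceil\log_2k\rceil$. Both theorems take the inverse temperature $\gamma$ of the softmax to be infinite, which Clarkson et al. list as their first limitation. Both also use Euclidean attention scores, and the known replacement by dot products needs a quadratic activation.

At finite $\gamma$, every point receives positive attention from every center. Rounding can remove the resulting error from a cluster label. It cannot remove it from a cluster mean, which ranges over a continuum. In this paper we make the error cancel instead.

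**Contributions.** All of our constructions use dot-product softmax attention with $\gamma=1$ and finite weights.

- We give a nine-layer ReLU block of width $O(d+\log k)$ that performs an exact Lloyd iteration on bounded inputs with a margin (Theorem 2.1). On integer data no margin assumption is needed (Corollary 2.2).
- We reduce the embedding size to $d+O(1)$, at the cost of a wider feed-forward network (Theorem 2.3).
- With the rectified quadratic activation of Clarkson et al., we make the weights depend only on $d$ and $k$. Adding one normalization step removes every assumption on the data (Theorem 2.4).
- We prove that exactness at finite temperature requires $\Omega(\log k)$ non-analytic units per token, matching Theorem 2.1 (Theorem 2.5).

## 2 Results

We first fix our conventions for Lloyd's algorithm. We then describe the main construction, two variants, and the lower bound. Complete proofs are in the appendices.

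**Notation.** We write $[n]=\{1,\dots,n\}$ and $[y]_+=\max(y,0)$. The $r$-th entry of a vector $b$ is $b^r$. The map $\sigma$ is the column-wise softmax with $\gamma=1$. Throughout, $n\ge k\ge2$ and $m=\lceil\log_2k\rceil$, and arithmetic is over the reals.

### 2.1 Lloyd's algorithm and margins

Let $X=(x_1,\dots,x_n)$ be the points and $C=(c_1,\dots,c_k)$ the centers. Let $a_i$ be the least index minimizing $\|x_i-c_j\|$, and let $N_j=|\{i:a_i=j\}|$. One iteration replaces $C$ by $C^+$, where

$$
c_j^+=\frac1{N_j}\sum_{i:a_i=j}x_i\quad\text{if }N_j>0,\qquad c_j^+=c_j\quad\text{if }N_j=0 .
$$

We write $C^{(T)}$ for the result of $T$ iterations from $C^{(0)}$.

We say that $(X,C)$ has *margin $\delta$* if, for all $i$ and $j$, the difference $\|x_i-c_j\|^2-\|x_i-c_{a_i}\|^2$ is either $0$ or at least $\delta$. Exact ties are allowed. A continuous network needs some restriction of this kind, because $C^+$ jumps when a point crosses the boundary between two clusters.

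### 2.2 A softmax implementation of Lloyd's algorithm

We use the encoder layer of Vaswani et al. (2017), without normalization or masks. It maps a matrix $Z\in\mathbb R^{D\times M}$ of $M$ tokens to $Z''$, where

$$
Z'=Z+\sum_{h}V_hZ\,\sigma\big((K_hZ)^\top Q_hZ\big),\qquad Z''=Z'+\mathrm{FFN}(Z').
$$

Here $Q_h,K_h,V_h\in\mathbb R^{D\times D}$. The feed-forward network (FFN) acts on each token and has one hidden layer of $F$ units. We call $D$ the *embedding size* and $\max(D,F)$ the *width*.

**Input embeddings.** There is one token for each point and one for each center. We add fewer than $2k$ *relay* tokens and one *sink* token, so $M\le n+3k$. The first $d$ rows of the input matrix $Z(X,C)$ hold the points and centers, and are zero on the added tokens. The other rows hold positional encodings and zero-initialized scratch space. They do not depend on the data.

**Attention without leakage.** Give each cluster a code in $\{\pm1\}^m$, and let $\chi(b)=\prod_rb^r$. For codes $b',b''$,

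$$
\chi(b')\sum_{b\in\{\pm1\}^m}e^{\langle b',b\rangle}\,\chi(b)\,e^{\langle b,b''\rangle}
=\chi(b')\prod_{r=1}^m2\sinh(b'^r+b''^r)
=\begin{cases}(2\sinh2)^m&b'=b'',\\0&b'\ne b''.\end{cases}
\tag{1}
$$

Thus two signed steps of exponential attention, through relays indexed by $b$, connect exactly the tokens with equal codes. We obtain the signs by subtracting two heads.

The remaining obstacle is the softmax denominator, which depends on the cluster sizes. We add $-\ln N_{a_i}$ to the score of point $i$, so that every nonempty cluster has total mass one. This makes the denominator constant and also turns cluster sums into cluster means. The exact value of $\ln N_{a_i}$ is fetched from a positional encoding by another use of (1).

**Architecture.** The block has four stages.

1. Layers 1–2 compute the assignments $a_i$.
2. Layers 3–5 count the clusters and locate the positions that hold the required logarithms.
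3. Layers 6–7 deliver $\ln N_{a_i}$ to point $i$.
4. Layers 8–9 deliver the cluster means to the centers and clear the scratch space.

**Theorem 2.1.** *For all $d,k,n$ and $0<\delta\le1$, there is a block of nine two-head softmax layers with ReLU activations, with*

$$
D=d+5\lceil\log_2k\rceil+22,\qquad F=O(d+\log k),
$$

*that maps $Z(X,C)$ exactly to $Z(X,C^+)$ whenever the points and centers lie in the unit ball and have margin $\delta$. Its weights are bounded by a fixed polynomial in $n$ and $1/\delta$. In particular, $T$ copies of the block return $C^{(T)}$ whenever the first $T$ iterations have margin $\delta$.*

The size of the block does not depend on $n$ or $\delta$, and its weights do not depend on $T$. The proof is in Appendices A and B.

**Corollary 2.2.** *Blocks of this size satisfy the following.*

1. *For each $R\ge1$, one block with weights polynomial in $n$ and $R$ reproduces every Lloyd iterate from all integer $X,C^{(0)}$ in the ball of radius $R$.*
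2. *For every real $X,C^{(0)}$, the block of Theorem 2.1, rescaled to a ball containing the input, reproduces every Lloyd iterate once $\delta$ is small enough.*

### 2.3 An embedding size independent of $k$

Identity (1) has a scalar counterpart, which lets a token store a cluster label in a constant number of coordinates.

**Theorem 2.3.** *The conclusion of Theorem 2.1 also holds for a softmax–ReLU block with $O(1)$ layers, $D=d+O(1)$ and $F=O(d+k)$. Its weights are bounded by $e^{O(k^2)}\operatorname{poly}(n,1/\delta)$.*

For large $k$ this embedding is smaller than that of Park et al., although it uses no hard attention. The proof is in Appendix C.

### 2.4 One set of weights for all inputs

The dot-product construction of Clarkson et al. (2025, Theorem 2.2) uses the activation $[y]_+^2$. With this activation our block can compute its own scaling constants. By *coordinatewise normalization* we mean RMS normalization of individual coordinates without a stabilizer, that is, $y\mapsto y/|y|$ with $0\mapsto0$.

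**Theorem 2.4.** *For all $d$ and $k$ there are two blocks of $O(1)$ softmax layers with activation $[y]_+^2$, whose weights and positional encodings depend only on $d$ and $k$, such that for all $n$ and $T$:*

1. *The first has $D,F=O(d+\log k)$, and $T$ copies of it return $C^{(T)}$ for all integer $X,C^{(0)}$, of any magnitude.*
2. *The second has $D=O(d+k)$, $F=O(d+k^2)$ and one coordinatewise normalization of $k$ coordinates, and $T$ copies of it return $C^{(T)}$ for all real $X,C^{(0)}$.*

Part 2 assumes no margin and no bound on the data. The discontinuity that any such result requires is confined to the normalization. The proof is in Appendix D.

### 2.5 A matching lower bound

For the lower bound we allow a larger class of *finite-temperature transformers*. They may have any number of heads, dot-product or Euclidean scores, fixed masks, separate encoder and decoder weights, and layer normalization with a positive stabilizer. The input matrix may be any affine function of $(X,C^{(0)})$, and the output any affine function of the final tokens.

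**Theorem 2.5.** *Consider a finite-temperature transformer with $M$ tokens, $L$ layers and activation $[y]_+$ or $[y]_+^2$. Suppose that for some $T\ge1$ it returns $C^{(T)}$ on every input in the unit ball whose first $T$ iterations have margin $1/(8k^2)$. Then*

$$
M\,L\,\min\{F,\ D\log_2(F+1)\}\ \ge\ \tfrac n2\log_2k. \tag{2}
$$

*If an architecture violates (2), then there is an $R$ such that no choice of its weights returns $C^{(T)}$ on all integer inputs in the ball of radius $R$.*

Suppose that $M=O(n)$ and $L=O(1)$. Then (2) gives $F=\Omega(\log k)$. Reading a center from one token also requires $D\ge d$. So the width $O(d+\log k)$ of Theorem 2.1 is optimal up to a constant factor. For fixed $d$, (2) also shows that an embedding of size $d+O(1)$ forces $F\ge k^{\Omega(1)}$.

Taking $F=0$ shows that the attention-only architectures of Clarkson et al. and Park et al. are not exact at any finite $\gamma$, whatever their weights. The proof, in Appendix E, also rules out analytic activations such as GELU at every size.

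## 3 Discussion

The closest results are the hard-attention theorems of Clarkson et al. (2025) and Park et al. (2026). We take the use of point tokens and center tokens from the former, and binary cluster labels from the latter. He et al. (2025) simulate Lloyd's algorithm with softmax attention, but approximately and with $3k+3$ layers per iteration.

A separate line of work replaces hard attention by softmax in general. Yang et al. (2024) recover Boolean values exactly and approximate general average-hard attention. Other exact simulations round to finitely many values (Sanford et al., 2024) or use floating-point underflow (Zhou and Lu, 2026). These methods do not give exact averages of arbitrary real vectors.

Our first five layers assemble known devices:

- concentration of softmax under a score gap (Edelman et al., 2022);
- ReLU rounding, and products by linearizing softmax (Giannou et al., 2023);
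- counting against a distinguished token (Weiss et al., 2021);
- table lookup with quadratic scores, and positional tie-breaking (Barceló et al., 2024; Yang et al., 2024).

Subtracting two softmax maps to reduce noise is the idea of Ye et al. (2025), and sink tokens were studied by Xiao et al. (2024). Identity (1) is the classical inversion of the noise operator on the cube (see O'Donnell, 2014). Chiang and Cholak (2022) use unstabilized normalization to amplify small signals. Counting activation patterns is standard for ReLU networks (Montúfar et al., 2014). To our knowledge, the exact routing circuit, the control of its denominators, and the resulting upper and lower bounds are new.

**Limitations.** Our blocks use several layers per iteration, FFNs, and $O(k)$ extra tokens, whereas the hard-attention constructions use one encoder-decoder layer. The selection layers have large scores, which amount to a low but positive temperature. The weights in Theorems 2.1 and 2.3 depend on $n$ and $\delta$. Exactness refers to real arithmetic, and some weights and encodings are irrational. We make no claim that training finds these weights.

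## 4 Conclusion

Softmax attention suffices to execute Lloyd's algorithm exactly. A ReLU network rounds the cluster labels, and two attention layers then compute the means by cancellation. At constant depth and linear sequence length, the width this requires is $\Theta(d+\log k)$.

# Appendix

## A Exact Routing with Softmax Attention

### A.1 Tokens and elementary operations

Let $\kappa=2^m$, and enumerate $\{\pm1\}^m$ as $b_1,\dots,b_\kappa$. The *extended code* of $j$ is $\hat b_j=(b_j,\chi(b_j))$. We use $\kappa$ relays, so $M=n+k+\kappa+1$.

A *register* is a group of coordinates, and $z$ denotes the $d$-dimensional data register. The positional encoding has $2m+11$ coordinates:

- four type indicators $\mathsf{pt},\mathsf{ctr},\mathsf{rel},\mathsf{snk}$, whose sum supplies the constant $1$;
- $p$, $p^2$, $(p+1)^{-1}$ and $(p+1)^{-2}$, where $p\ge1$ is the index of the token within its type, except that $p=0$ on the sink;
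- $\mathsf{lg}$, equal to $\ln p$ on points and $0$ elsewhere;
- $\hat b^{\rm ctr}$, equal to $\hat b_p$ on centers and $0$ elsewhere;
- $\hat b^{\rm rel}$, equal to $\hat b_p$ on relays and $0$ elsewhere.

We write $b^{\rm ctr}$ and $b^{\rm rel}$ for the first $m$ coordinates of the last two registers.

Subscripts $u$ and $w$ denote the query token and the key token. Any bilinear function of the two tokens is a valid attention score, and any linear function of the key token is a valid value.

**Lemma A.1 (selection).** *Let $s\in\mathbb R^M$ attain its maximum on a set $S$, and let every other entry be at least $g$ below the maximum. Suppose that either $\tilde s=s$, or $|S|=1$ and $\|\tilde s-s\|_\infty\le g/4$. Then for $\beta>0$, the vector $\sigma(\beta\tilde s)$ is within $2Me^{-\beta g/2}$ in $\ell_1$ of the uniform distribution on $S$.*

*Proof.* The vector $\tilde s$ is constant on $S$ and at least $g/2$ lower elsewhere. So the mass outside $S$ is at most $Me^{-\beta g/2}$, and the $\ell_1$ distance is twice that mass. ∎

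Define

$$
\operatorname{ramp}(y)=[2y-\tfrac12]_+-[2y-\tfrac32]_+,\qquad \operatorname{round}(y)=\operatorname{ramp}(y)-\operatorname{ramp}(-y).
$$

The ramp is $0$ for $y\le1/4$ and $1$ for $y\ge3/4$. Hence round corrects an error of at most $1/4$ in a number from $\{-1,0,1\}$.

**Lemma A.2 (gating).** *Let $y$ be an affine function of the token, bounded on the inputs considered. Let $g=g_1\cdots g_r$, where each $g_i$ is affine in the token and takes values in $\{0,1\}$. Then $O(1)$ ReLU units in one hidden layer compute each of $gy$, $g\operatorname{ramp}(y)$ and $g\operatorname{round}(y)$.*

*Proof.* If $|y|\le B$, then $g[y]_+=[y-B\sum_i(1-g_i)]_+$. Each of the three functions is a linear combination of terms of this form. ∎

An FFN overwrites a register by adding the new value and subtracting the old one.

### A.2 Two heads compute a masked sum

**Lemma A.3.** *Suppose each token has a flag $f\in\{0,1\}$, a key $\alpha$, a log-mass $\lambda$, a value $v$, a query $q$ and a multiplier $\omega\in[-1,1]$. Call tokens with $f=1$ senders. Assume that:*

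- *the number $n_s$ of senders is fixed, and $\alpha=0$ and $\lambda=0$ on all other tokens;*
- *the sink has $f=0$ and $v=0$.*

*Put $G_u=\sum_{w:f_w=1}e^{\langle q_u,\alpha_w\rangle+\lambda_w}$, and let $\Gamma$ be a constant with $\Gamma\ge3G_u+1$ for all $u$. Suppose that $f,\alpha,\lambda,v,q$ and the three numbers*

$$
\ln(2+\omega_u),\qquad \ln\big(\Gamma-(2+\omega_u)G_u\big),\qquad \ln(\Gamma-2G_u) \tag{3}
$$

*are linear functions of the token. Then there are two heads whose outputs at every token $u$ sum to*

$$
\omega_u\sum_{w:f_w=1}e^{\langle q_u,\alpha_w\rangle+\lambda_w}v_w .
$$

*Proof.* Give the first head the score

$$
\langle q_u,\alpha_w\rangle+\lambda_w+f_w\ln(2+\omega_u)+\mathsf{snk}_w\ln\big(\Gamma-(2+\omega_u)G_u\big).
$$

Give the second head the same score with $\omega_u$ replaced by $0$. Both scores are bilinear.

In the first head, the senders contribute $(2+\omega_u)G_u$ to the softmax denominator. The sink contributes $\Gamma-(2+\omega_u)G_u$, and every other token contributes $1$. The same calculation applies to the second head. So both denominators equal the constant

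$$
\Delta=\Gamma+M-n_s-1 .
$$

Use the value $\Delta v_w$ in the first head and $-\Delta v_w$ in the second. The sink contributes nothing, and the other non-senders cancel between the heads. A sender has coefficient $\big((2+\omega_u)-2\big)e^{\langle q_u,\alpha_w\rangle+\lambda_w}$. ∎

### A.3 Two layers route exactly

**Lemma A.4.** *Let each sender $w$ have an address $j(w)\in[\kappa]$ and key $\alpha_w=b_{j(w)}$, with $f,\alpha,\lambda,v$ as in Lemma A.3. Assume that every address has the same fixed total mass $\mu$, and define $S_j$ by*

$$
\sum_{w:j(w)=j}e^{\lambda_w}=\mu,\qquad S_j=\sum_{w:j(w)=j}e^{\lambda_w}v_w\qquad(j\in[\kappa]).
$$

*Let the receivers be all the points or all the centers. Suppose one register holds the extended code of a requested address on each receiver, and is zero elsewhere. Suppose also that a buffer register is zero on the relays and the sink.*

*Then two attention sublayers, with two heads each, add $S_j$ to a chosen register of each receiver requesting $j$. They change nothing else except the buffers of the relays.*

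*Proof.* Apply Lemma A.3 with $(q,\omega)=\hat b^{\rm rel}$. Then $G_u=\mu(2\cosh1)^m$ on relays and $G_u=\mu\kappa$ elsewhere, so we may take $\Gamma=3\mu\kappa^2+1$. The numbers (3) depend only on $\omega_u\in\{-1,0,1\}$. They are therefore linear combinations of $1$, $\omega_u$ and $\omega_u^2=\mathsf{rel}_u$, as the lemma requires.

The output is zero off the relays. Relay $l$ receives in its buffer

$$
y_l=\chi(b_l)\sum_je^{\langle b_l,b_j\rangle}S_j .
$$

Apply Lemma A.3 again. The senders are now the relays, with $\alpha=b^{\rm rel}$, $\lambda=0$ and the buffer as value. The pair $(q,\omega)$ is the extended code of the requested address. The hypotheses hold as before, with $\mu=1$ and with $\omega^2$ equal to the type indicator of the receivers.

The output is zero off the receivers. By (1), a receiver requesting $j$ obtains

$$
\chi(b_j)\sum_le^{\langle b_j,b_l\rangle}y_l=(2\sinh2)^mS_j .
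$$

Dividing the value matrices by $(2\sinh2)^m$ completes the proof. ∎

The second sublayer does not depend on the buffers of points and centers. These may hold other data, and may be changed between the two sublayers.

## B In-context Lloyd's with Softmax and ReLU

*Proof of Theorem 2.1.* The scratch space consists of registers $A,\alpha\in\mathbb R^m$ and $\hat q\in\mathbb R^{m+1}$, and ten scalars

$$
h,\ t,\ \mathsf{sz},\ \mathsf{sq},\ \mathsf{emp},\ \mathsf{emp}^{\rm rel},\ f,\ \mathsf{lead},\ \mathsf{buf},\ \mathsf{ls}.
$$

Hence $D=d+(2m+11)+(3m+11)$. Set

$$
\varepsilon=\frac{\delta}{16M^4},\qquad\beta=\varepsilon^{-2}.
$$

In layers 2–5 we specify an ideal score $s$. The head uses $\beta\tilde s$, where $\tilde s$ is the same expression evaluated on the stored approximations. Each gap $g$ will be at least $16\varepsilon$, and each value coordinate at most $M^2$ in absolute value. Whenever Lemma A.1 applies, each output coordinate therefore has error at most

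$$
2M^3e^{-8/\varepsilon}\le\varepsilon. \tag{4}
$$

All FFN operations below are instances of Lemma A.2.

**Layer 1: squared norms.** Use the score $\beta s+\varepsilon\langle z_u,z_w\rangle$, where

$$
s=-(p_u-p_w)^2+p_u^2\,\mathsf{snk}_w-\mathsf{pt}_w-\mathsf{rel}_w .
$$

Write the value $(2-4\,\mathsf{snk}_w)/\varepsilon$ to $h$.

If $u$ is center $j$, then $s=0$ at $u$ and at the sink, and $s\le-1$ elsewhere. Attention restricted to these two tokens returns $(2/\varepsilon)\tanh(\varepsilon\|c_j\|^2/2)$. This is within $\varepsilon^2/12$ of $\|c_j\|^2$, because $|\tanh y-y|\le|y|^3/3$. The other tokens change the output by at most $(4/\varepsilon)Me^{1-\beta}\le\varepsilon/2$.

So $h$ is within $\varepsilon$ of $\|c_j\|^2$ on center $j$. The FFN sets $h=0$ on all tokens that are not centers.

**Layer 2: assignments.** Use

$$
s=2\langle z_u,z_w\rangle-\mathsf{ctr}_w\|z_w\|^2-\frac{\delta p_w}{2k}-8(1-\mathsf{ctr}_w),
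$$

with $h_w$ approximating $\mathsf{ctr}_w\|z_w\|^2$. Write the value $b^{\rm ctr}_w$ to $A$.

Let $u$ be point $i$. Centers score at least $-3.5$ and other tokens at most $-6$. Center $j$ scores $\|x_i\|^2-\|x_i-c_j\|^2-\delta j/(2k)$. By the margin assumption, center $a_i$ is the unique maximizer, with gap at least $\delta/(2k)$. The score error is at most $\varepsilon$, so (4) holds.

The FFN replaces $A$ by $\mathsf{pt}\cdot\operatorname{round}(A)$. Now $A=b_{a_i}$ exactly on point $i$, and $A=0$ elsewhere.

**Layer 3: reciprocal cluster sizes.** Put $N_j=0$ for $k<j\le\kappa$, and let $A'=A+b^{\rm ctr}+b^{\rm rel}$. Define $N(u)=N_j$ when $A'_u=b_j$, and $N(u)=0$ on the sink. Use the exactly available score

$$
s=\langle A'_u,A'_w\rangle+m\,\mathsf{snk}_w-\mathsf{ctr}_w-\mathsf{rel}_w ,
$$

and write the value $\mathsf{snk}_w$ to $t$.

If $A'_u=b_j$, the maximizers are the points of cluster $j$ and the sink. If $u$ is the sink, it is the only maximizer. The gap is at least $1$. So $t$ is within $\varepsilon$ of $\tau_u=1/(N(u)+1)$ on every token.

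**Layer 4: cluster sizes.** Use

$$
s=\frac{2\tau_u}{p_w+1}-\frac1{(p_w+1)^2}-\mathsf{ctr}_w-\mathsf{rel}_w
=\tau_u^2-\Big(\tau_u-\frac1{p_w+1}\Big)^2-\mathsf{ctr}_w-\mathsf{rel}_w ,
$$

and write $(p_w,p_w^2)$ to $(\mathsf{sz},\mathsf{sq})$.

The unique maximizer is point number $N(u)$, or the sink if $N(u)=0$. The gap is at least $(n(n+1))^{-2}\ge M^{-4}$, and the score error is at most $2\varepsilon$. So $\mathsf{sz}$ and $\mathsf{sq}$ are within $\varepsilon$ of $N(u)$ and $N(u)^2$ on every token.

The FFN stores $\mathsf{emp}=1-\operatorname{ramp}(\mathsf{sz})$, which is the exact indicator of $N(u)=0$. It also stores $\mathsf{emp}^{\rm rel}=\mathsf{rel}\cdot(1-\operatorname{ramp}(\mathsf{sz}))$.

**Layer 5: addresses for the logarithms.** We need the encodings $\mathsf{lg}$ of at most $k$ of the $n$ points. We now give those points distinct addresses in $[\kappa]$.

For an integer $\nu\in[0,n]$, let $\rho(\nu)$ be the least $l\in[\kappa]$ with $N_l=\nu$, if there is one. Consider

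$$
s=2\nu N(w)-N(w)^2-\frac{p_w}{2\kappa}+\Big(\nu^2-\frac34\Big)\mathsf{snk}_w-2(\mathsf{pt}_w+\mathsf{ctr}_w).
$$

The quantity $s-\nu^2$ equals $-(\nu-N_l)^2-l/(2\kappa)$ on relay $l$. It equals $-3/4$ on the sink, and is at most $-2$ elsewhere. So the unique maximizer is relay $\rho(\nu)$ if that exists, and the sink otherwise. The gap is at least $1/(2\kappa)$.

If $\nu,\nu^2,N(w),N(w)^2$ are each known within $\varepsilon$, the score error is at most $(4n+4)\varepsilon\le1/(8\kappa)$. So (4) holds. We use two heads.

- The first takes $\nu=p_u$ and writes $(b^{\rm rel}_w,\mathsf{rel}_w)$ to $(\alpha,f)$. We use its output only on points.
- The second takes $\nu=N(u)$ and writes $(\hat b^{\rm rel}_w,p_w)$ to $(\hat q,\mathsf{lead})$.

The FFN rounds $\alpha,f,\hat q$ on points and erases them elsewhere. On relay $l$ it also sets

$$
f=\operatorname{ramp}(l-\mathsf{lead}+\mathsf{emp}),\qquad\alpha=f\,b_l .
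$$

For the second formula, apply Lemma A.2 with the gates $(\mathsf{rel}\pm(b^{\rm rel})^r)/2$.

Call $l$ a *leader* if $N_l>0$ and $l=\rho(N_l)$. The number $l-\rho(N_l)+\mathsf{emp}$ on relay $l$ is a nonnegative integer, and it vanishes exactly when $l$ is a leader. The resulting state is therefore:

- Point $i$ has $f=1$ exactly when some cluster has size $i$, and then $\alpha=b_{\rho(i)}$.
- Relay $l$ has $f=1$ exactly when $l$ is not a leader, and then $\alpha=b_l$.
- In all other cases $f=0$ and $\alpha=0$.
- Point $i$ has $\hat q=\hat b_{\rho(N_{a_i})}$, and $\hat q=0$ off the points.

The map $\rho$ is a bijection from the positive cluster sizes to the leaders. So every address in $[\kappa]$ belongs to exactly one sender.

**Layers 6–7: exact logarithms.** Apply Lemma A.4 to these $\kappa$ senders, with $\lambda=0$, $\mu=1$, $v=\mathsf{lg}$ and buffer $\mathsf{buf}$. The receivers are the points, their requests are $\hat q$, and the output goes to $\mathsf{ls}$.

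The sender with address $\rho(N_{a_i})$ is point number $N_{a_i}$. Hence $\mathsf{ls}=\ln N_{a_i}$ exactly on point $i$, and $\mathsf{ls}=0$ elsewhere.

**Layers 8–9: exact means.** Apply Lemma A.4 with the $n+\kappa$ points and relays as senders. Their keys, log-masses and values are

$$
A+b^{\rm rel},\qquad \lambda=-\mathsf{ls}+\mathsf{emp}^{\rm rel}\ln2,\qquad v=z .
$$

If $N_j>0$, then address $j$ has $N_j$ points of mass $1/N_j$ and one relay of mass $1$. If $N_j=0$, it has one relay of mass $2$. So $\mu=2$ for every address. The relays have $z=0$, and therefore

$$
S_j=c_j^+\ \text{ if }N_j>0,\qquad S_j=0\ \text{ if }N_j=0 .
$$

The receivers are the centers, with requests $\hat b^{\rm ctr}$. We use $z$ as both buffer and output register. The FFN of layer 8 erases $z$ on the centers with $\mathsf{emp}=0$. After the attention of layer 9, center $j$ thus holds $c_j^+$ in both cases. The last FFN erases $z$ on the relays and clears the scratch space. The result is $Z(X,C^+)$.

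**Size and iteration.** Each FFN uses $O(1)$ units per coordinate that it changes, so $F=O(d+m)$. The constants $\beta,\Gamma,\Delta$ are polynomial in $M$ and $1/\delta$. So are all coordinates at all times, including unused attention outputs, which are convex combinations of values. The gating weights therefore have polynomial size too.

Means of points in the unit ball stay in that ball. The statement for $T$ copies follows by induction. ∎

*Proof of Corollary 2.2.* To work in the ball of radius $R$, divide the weights that read $z$ by $R$, and multiply the weights that write $z$ by $R$.

For integer input, every center at every iteration is an integer vector divided by some $N\in[n]$. Two squared distances from a point to centers then differ by a multiple of $(NN')^{-2}$ with $N,N'\in[n]$. So $\delta=n^{-4}R^{-2}$ is a margin of the rescaled instance at every iteration.

For real input, each center is an initial center or the mean of a subset of the points. Only finitely many configurations occur, so they have a common positive margin. ∎

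## C Scalar Addresses

*Proof of Theorem 2.3.* Use $\kappa=2k-1$ relays, and call relays $1,\dots,k$ *active*. Addresses are now integers in $[k]$. Remove the codes from the positional encoding. Add the indicator of active relays, copies of $p$ and $p^2$ restricted to each type, and the $O(1)$ position-dependent numbers specified below.

For any function $\psi$ on $\{0,\dots,\kappa\}$, and any $y$ within $1/4$ of an integer $a$ in this range,

$$
\psi(a)=\psi(0)+\sum_{r=1}^\kappa\big(\psi(r)-\psi(r-1)\big)\operatorname{ramp}(y-r+1). \tag{5}
$$

So $O(k)$ ReLU units compute any function of an approximately known address exactly.

**Routing.** Define coefficients $\pi_l$ by

$$
P(y)=y\prod_{r=1}^{k-1}(y-e^r)(y-e^{-r})=\sum_{l=1}^{\kappa}\pi_ly^l,\qquad\pi_*=\max_l|\pi_l| .
$$

For $j,j'\in[k]$, we have $P(e^{j-j'})=0$ unless $j=j'$. Also $|P(1)|\ge1$.

Suppose each sender has its address as key, and each address in $[k]$ has mass $\mu$. Apply Lemma A.3 with $q=l$ and $\omega=\pi_l/\pi_*$ on relay $l$, and $q=\omega=0$ elsewhere. Then $G_u=\mu\sum_{j\in[k]}e^{q_uj}$ depends only on the position of $u$. We include the numbers (3), for $\mu=1$ and $\mu=2$, in the positional encoding. Relay $l$ receives $(\pi_l/\pi_*)\sum_je^{lj}S_j$.

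Apply Lemma A.3 again with all relays as senders, with keys $l$ and $\lambda=0$. A receiver requesting $j'$ has $q=-j'$ and $\omega=1$. Other tokens have $q=\omega=0$, which we regard as the request $0$. The numbers (3) are functions of the request, so an FFN computes them by (5). A receiver obtains

$$
\frac1{\pi_*}\sum_jP(e^{j-j'})S_j=\frac{P(1)}{\pi_*}S_{j'} .
$$

After rescaling, this replaces Lemma A.4. Both $\pi_*$ and the required constants $\Gamma$ are $e^{O(k^2)}$.

**The remaining layers.** Layers 1 and 4 are unchanged. Layer 2 fetches $p_w$ instead of a code. By (5), its FFN stores $(a_i,a_i^2)$ on point $i$ and zero elsewhere.

Let $a'$ equal $a_i$ on point $i$ and $p$ on all other tokens. Both $a'$ and $a'^2$ are linear in the token. Layer 3 uses the score

$$
-(a'_u-a'_w)^2+a_u'^2\,\mathsf{snk}_w-\mathsf{ctr}_w-\mathsf{rel}_w ,
$$

which has the same maximizers as before and gap at least $1$.

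Layer 5 fetches indices instead of codes and rounds them by (5). Among the relays, only active non-leaders become senders. An additional FFN gives them the key $fl$. All leaders lie in $[k]$, so each address again has exactly one sender.

In the last stage, the senders are the points and the active relays, and $\mathsf{emp}^{\rm rel}$ is restricted to active relays. Each address again has mass $2$.

The rest of Appendix B applies as written. Every register other than $z$ now has constant size. ∎

## D Quadratic Activations and Uniform Weights

*Proof of Theorem 2.4.* Let $\phi(y)=[y]_+^2$. Since $y^2=\phi(y)+\phi(-y)$ and $4yy'=(y+y')^2-(y-y')^2$, an FFN computes products and linear maps exactly. The function

$$
8\big(\phi(y-\tfrac14)-2\phi(y-\tfrac12)+\phi(y-\tfrac34)\big)
$$

is $0$ for $y\le1/4$ and $1$ for $y\ge3/4$, so it can serve as the ramp. Each FFN of Appendix B can thus be replaced by $O(1)$ layers, with $O(d+m)$ extra scratch coordinates that are cleared at the end. Gates are now products, so they need no bound on the data.

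**Removing the dependence on $n$.** Suppose the register $A$ is correct. Layers 3–9 of Appendix B then work for arbitrary $z$, and we may set $\delta=1$ in their parameters. They depend on $n$ only through $\beta=256M^8$ and the constants $\Delta=\Gamma+M-n_s-1$. Here $n_s$ is $\kappa$ or $M-k-1$, so all of these are fixed polynomials in $M$.

Order the tokens as sink, centers, relays, points. The absolute position of a token is the linear function $1+p+k\,\mathsf{rel}+(k+\kappa)\mathsf{pt}$. A head with zero scores averages it and gives $(M+1)/2$ to every token.

FFNs can now compute $\beta$ and $\Delta$. Before each attention sublayer they store the queries multiplied by $\beta$, or the values multiplied by $\Delta$, as needed. No weight depends on $n$ any longer. It remains to compute $A$. In both parts, an FFN first stores $h=\|z\|^2$ on every token.

**Part 1.** A uniform head and a multiplication by $M$ give $H=\sum_wh_w$. Consider

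$$
s=-2kM^4\|z_u-z_w\|^2-p_w-(8kM^4H+k+1)(1-\mathsf{ctr}_w).
$$

The score $\beta s$ is the inner product of the key $(z_w,h_w,p_w,\mathsf{ctr}_w,1)$ with a query whose entries are polynomials of bounded degree in $z_u,h_u,M,H$. So $O(1)$ FFNs compute the query exactly.

Let $u$ be point $i$. Since $\|z_u-z_w\|^2\le4H$, each center outscores each other type of token by at least $1$. As in Corollary 2.2, unequal squared distances to centers differ by at least $n^{-4}$ at every iteration. So center $a_i$ is the unique maximizer, with gap at least $1$. Fetching $b^{\rm ctr}$ and rounding gives $A$, by (4).

**Part 2.** Add to the positional encoding of center $j$ the $j$-th unit vector of $\mathbb R^k$, with zero on other tokens. Use it as the value of a head with score $2\langle z_u,z_w\rangle-h_w$. Point $i$ receives a vector with entries

$$
y^j=\theta_i\,e^{-\|x_i-c_j\|^2},
$$

where $\theta_i>0$ does not depend on $j$.

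An FFN with $k^2$ units computes $o^j=\sum_l\phi(y^l-y^j)$. This is zero if $c_j$ is a nearest center, and positive otherwise. Coordinatewise normalization turns each positive $o^j$ into $1$. Then

$$
\operatorname{ramp}\Big(1-o^j-\sum_{l<j}(1-o^l)\Big)
$$

is the indicator of $a_i=j$. Multiplying it by $b_j$, summing over $j$, and gating by $\mathsf{pt}$ gives $A$. ∎

## E Lower Bound

*Proof of Theorem 2.5.* Let $\eta=1/(2k)$, and fix the initial centers $c_j=(j\eta,0,\dots,0)$. Let $\mathcal A$ be the set of maps $a:[n]\to[k]$ whose restriction to $[k]$ is a permutation. Since $k!\ge k^{k/2}$,

$$
|\mathcal A|=k!\,k^{n-k}\ge k^{n/2}.
$$

For $a\in\mathcal A$, let $U_a\subset\mathbb R^{dn}$ be the open set of $X$ with $\|x_i-c_{a_i}\|<\eta/8$ for all $i$. These inputs lie in the unit ball.

Suppose each current center is within $\eta/8$ of its initial position. Then each point is within $\eta/4$ of center $a_i$, and at least $3\eta/4$ from the others. So the assignment is $a$, the margin is at least $\eta^2/2=1/(8k^2)$, and the new centers satisfy the same condition.

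Therefore $C^{(T)}=\Lambda_a(X)$ on $U_a$, where $\Lambda_a$ is the linear map that takes cluster means under $a$. The maps $\Lambda_a$ are distinct, because $x_i$ has a nonzero coefficient in output $j$ exactly when $a_i=j$.

**Real inputs.** The *pattern* of an input records, for each layer, token and hidden unit, whether the preactivation is positive. Given a pattern $\xi$, replace each activation by the branch that $\xi$ specifies, namely $0$, $y$ or $y^2$. All remaining operations are real-analytic everywhere. We obtain a real-analytic map $\Phi_\xi$ on $\mathbb R^{dn}$ that agrees with the network on all inputs with pattern $\xi$.

Suppose the network equals $\Lambda_a$ on a subset of $U_a$ of positive measure. There are finitely many patterns, so $\Phi_\xi=\Lambda_a$ on a set of positive measure for some pattern $\xi$ that occurs. A real-analytic function on $\mathbb R^{dn}$ that vanishes on a set of positive measure vanishes identically. Thus $\Phi_\xi=\Lambda_a$ everywhere. If this happens for every $a\in\mathcal A$, then at least $k^{n/2}$ patterns occur.

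For one token in one layer, the pattern consists of $F$ affine threshold tests on a vector in $\mathbb R^D$. By the standard count for hyperplane arrangements, the number of possible outcomes is at most

$$
\sum_{r\le D}\binom Fr\le\min\{2^F,(F+1)^D\}.
$$

Multiplying over the $ML$ pairs of a token and a layer, and taking logarithms, gives (2). With an analytic activation the network is a single analytic map, so it cannot agree with two different $\Lambda_a$ on open sets.

**Integer inputs.** Fix an architecture that violates (2). Let $\theta$ denote all its parameters, including the input and output maps. Let $E_{\theta,a}\subseteq U_a$ be the set on which the network equals $\Lambda_a$. The preceding argument shows that for every $\theta$, some $E_{\theta,a}$ has measure zero.

These sets form a family definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use two facts about o-minimal structures (van den Dries, 1998, Chapter 3):

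- The members of a definable family are unions of a uniformly bounded number of cells.
- A cell that is not open is mapped injectively by some projection that drops a coordinate.

Hence an $E_{\theta,a}$ of measure zero contains $O(R^{dn-1})$ points of the grid $R^{-1}\mathbb Z^{dn}$, uniformly in $\theta$ and $a$. Each $U_a$ contains $\Omega(R^{dn})$ grid points for large $R$.

Take $R$ to be a sufficiently large multiple of $2k$. Then every $\theta$ errs at some grid point, and multiplying that instance by $R$ makes its points and initial centers integral. Lloyd's algorithm commutes with scaling, and the scaling can be absorbed into the input and output maps. So no choice of weights is exact on all integer inputs in the ball of radius $R$. ∎
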